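# Smoothed Complexity of Primal Feasible Codes With Prearranged Price Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**— This paper studies the allocation of one resource by a supplier that broadcasts one bit per iteration and must never be overloaded. Magnússon, Enyioha, Li, and Fischione showed that such primal feasible (PF) codes need about $PL/\epsilon$ bits in the worst case, where $P$ bounds the optimal price, $L$ is the smoothness of the dual function, and $\epsilon$ is the accuracy. They suggested that time-varying codes do better on less extreme problems. We determine how much better, in expectation, when the strongly concave utilities are chosen adversarially and the capacity is random with density at most $1/\sigma$. Let $A=PL/\sigma\ge4$ and $\Lambda=\lceil\log_2(\sigma/\epsilon)\rceil\ge16$. For deterministic codes whose two possible price steps at each iteration are fixed in advance, the optimal expected number of bits is $\Theta(A(\Lambda/\log\Lambda)^2)$. The lower bound covers every PF-code in their definition. The matching code lets the supplier remember past measurements and raise the price temporarily. If the price may never rise, or if each bit compares the current measurement with a preset threshold, the optimum is $\Theta(A\Lambda^2)$. If the users may adapt the steps to earlier bits, it is $\Theta(A\Lambda)$.

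## I. INTRODUCTION

A supplier can find the clearing price of a shared resource by posting a price, measuring the total consumption, and correcting the price. In a power network each trial price causes real consumption, so a price that is too low can cause a blackout. The corrections may also have to travel over a very narrow channel.

Magnússon et al. [1] formalized these two restrictions through PF-codes. They proved that the worst-case number of bits lies between $\lceil PL/\epsilon\rceil-2$ and $\lceil PL/\epsilon\rceil$. Later work [2] showed that the complexity is logarithmic in $1/\epsilon$ if overloads are allowed, while the error of feasible methods cannot decay faster than $1/b$ after $b$ bits. Adaptive quantizers can preserve linear convergence when the unquantized method already has it [3].

The hard problem in [1] has a demand that stays just below capacity over a long range of prices. Its authors regard this as extreme and propose time-varying codes for ordinary problems, proving convergence without a rate. Smoothed analysis [4], in the bounded-density form of [5], gives a way to evaluate this proposal. It has produced logarithmic upper bounds for unquantized gradient methods [6], [7]. Those results involve neither a bandwidth limit nor the overload constraint.

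### A. Contributions of This Work

We find the smoothed complexity of four classes of PF-codes up to absolute constants (Theorem 1). The main class consists of the *scheduled* codes. As in [1], each user applies one of two steps listed in advance for that iteration. The supplier may choose between the two in any way.

The time-varying codes of [1] can indeed be exponentially faster on average than the worst-case bound. They need $O(A\Lambda^2)$ expected bits if the step size cycles through all scales. Nonincreasing step sizes need $\Omega(A\sqrt{\sigma/\epsilon})$ bits.

Since one step seems able to serve only one scale, $A\Lambda^2$ looks optimal. For scheduled codes it is not. Steps of opposite signs can nearly cancel, and a window of $r$ iterations can thereby serve order $r\log r$ scales. We construct one schedule that does this for order $\log\Lambda$ window lengths at once. This saves a factor $\log^2\Lambda$, and we prove that no scheduled code saves more.

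Several ingredients have earlier sources. Cycling through scales is familiar from restart strategies [8]. The $r\log r$ bound for one window is a lemma of Goemans [9], [10, Lemma 3.5]. Its tightness for one window is known from an example attributed to Goldmann, based on [11]. Our weights borrow the Möbius-inversion idea behind Lindström's coin-weighing construction [12].

### B. Notation and Definitions

We write $\log$ for $\log_2$, $[z]^+=\max\{z,0\}$, and $\mathbf 1[\cdot]$ for an indicator. The constants in $O$, $\Omega$, and $\Theta$ are absolute. An *aligned interval* of length $2^j$ is a set $\{b2^j,\dots,(b+1)2^j-1\}$ with $b$ a nonnegative integer.

## II. PROBLEM FORMULATION AND RELATED BACKGROUND

Subsection II-A recalls the allocation problem, Subsection II-B defines the codes, and Subsection II-C states the main result.

### A. Resource Allocation and Total Demand

As in [1], the problem is to maximize $\sum_{i=1}^NU_i(x_i)$ subject to $\sum_ix_i\le C$ and $x_i\in[m_i,M_i]$. Each $U_i$ is differentiable and $\mu$-strongly concave, with $U_i'(m_i)\le P$. At price $p$, user $i$ consumes the maximizer of $U_i(x_i)-px_i$. The total demand $X(p)$ is nonincreasing, constant for $p\ge P$, and $L$-Lipschitz with $L=N/\mu$. The dual derivative is the *slack*
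$$g(p)=C-X(p).$$
The allocation is feasible exactly when $g(p)\ge0$. We assume, as [1] does, that some price in $[0,P]$ has zero slack.

**Definition 1.** *An instance is a pair $(X,C)$, where $X:[0,\infty)\to[0,\infty)$ is nonincreasing, $L$-Lipschitz, and constant on $[P,\infty)$, and $X(P)\le C\le X(0)$. It is strict if $X$ is strictly decreasing on $[0,P]$.*

Every strict instance comes from an allocation problem. Take $N$ identical users with $[m_i,M_i]=[X(P)/N,X(0)/N]$ and $U_i'(x)=X^{-1}(Nx)$. Our codes are feasible on all instances, while Theorem 2 uses feasibility only on strict ones. Hence the results apply to the problem class of [1].

From now on we multiply prices by $L$. Thus $L=1$, and $P$ stands for the original $PL$. Since $g(0)\le0$ and $g$ is 1-Lipschitz,
$$0\le\delta\le g(p)\quad\Longrightarrow\quad p-\delta\ge0\ \text{ and }\ g(p-\delta)\ge0.\tag{1}$$

### B. Communication Model: Scheduled Codes

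The initial price is $p(0)=P$. At iteration $t$ the supplier broadcasts a message determined by $g(p(0)),\dots,g(p(t))$. The users compute a common price $p(t+1)\ge0$ from the messages so far. A *code* specifies these deterministic rules. It may depend on $P,\sigma,\epsilon$, but not on the instance. It is *PF* if $g(p(t))\ge0$ for all $t$ on every instance.

**Definition 2.** *A code is scheduled if there are sets $\mathcal R_t=\{\alpha_t,\beta_t\}\subset\mathbb R$, fixed in advance, such that the bit sent at iteration $t$ selects $\Delta(t)\in\mathcal R_t$ and*
$$p(t+1)=[p(t)-\Delta(t)]^+.\tag{2}$$
*A scheduled code is descending if it never raises the price. It is a threshold code if, for preset $\kappa_t\ge0$, it selects $\alpha_t$ when $g(p(t))\ge\kappa_t$ and $\beta_t$ otherwise.*

The codes of [1, Definition 2] are the scheduled codes whose bit depends only on $t$ and $g(p(t))$. The codes constructed there have the form
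$$\Delta(t)=\gamma_t\,\mathbf 1[g(p(t))\ge\kappa_t],\qquad \kappa_t\ge\gamma_t>0.\tag{3}$$
They are descending threshold codes, and they are PF by (1).

### C. Smoothed Complexity

Let $\tau$ be the first $t$ with $g(p(t))\le\epsilon$. Throughout, we assume
$$A:=P/\sigma\ge4,\qquad \Lambda:=\lceil\log(\sigma/\epsilon)\rceil\ge16.$$

**Definition 3.** *The smoothed cost of a code is the supremum of $\mathbb E\tau$ over all demands $X$ and all distributions of $C$ on $[X(P),X(0)]$ with density at most $1/\sigma$. The smoothed complexity of a class is the infimum of this cost over its PF-codes.*

Only $C-X$ is measured, so the model also describes a fixed capacity with a random price-insensitive load.

**Theorem 1.** *The smoothed complexity is*

*i) $\Theta(A\Lambda^2)$ for threshold codes, and for descending scheduled codes;*

*ii) $\Theta\big(A(\Lambda/\log\Lambda)^2\big)$ for scheduled codes;*

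*iii) $\Theta(A\Lambda)$ for arbitrary codes, whether messages have one bit or unlimited length.*

The lower bounds follow from Theorem 2, and the upper bounds from Theorems 3–5.

One intermediate case is not settled. Memoryless codes with arbitrary quantizer cells and signed steps lie between the classes in i) and ii). For them, Theorem 1 leaves a gap of a factor $\log^2\Lambda$.

## III. HOW MUCH CAN A RANDOM CAPACITY HELP? LOWER BOUNDS

Subsection III-A bounds how fast one code can move at many scales. Subsection III-B converts this into a bound on $\mathbb E\tau$. We use two lemmas that are proved in the Appendix.

**Lemma 1.** *Run a PF-code on a strict instance.*

*i) If $q=\min_{s\le t}p(s)$, then $p(t+1)\ge q-g(q)$.*

*ii) For a threshold code, put $\hat p(s)=\min\{p(s),P\}$ and $c_s=\kappa_s\mathbf 1[g(p(s))\ge\kappa_s]$. Then $p(t+1)\ge\min_{s\le t}(\hat p(s)-c_s)$.*

**Lemma 2 (Goemans).** *For any $z>0$, the subset sums of $n$ real numbers meet at most $4n\log(2n)$ of the intervals $(2^{h-1}z,2^hz]$, $h\in\mathbb Z$.*

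### A. The Reach of a Code

For a scheduled code, a *move* is an interval $J$ of iterations together with choices $\delta_t\in\mathcal R_t$ for $t\in J$. Its *value* is $\sum_{t\in J}\delta_t$.

Put $K=\lfloor\Lambda/2\rfloor-2\ge\Lambda/3$. For each class of codes, the table defines a *reach* $V_T(z)$ and a number $\Gamma$. Neither depends on the instance.

| Class | $V_T(z)$ | $\Gamma$ |
|---|---|---|
| Arbitrary | $Tz$ | $K$ |
| Scheduled | largest total value of moves on disjoint intervals in $\{0,\dots,T-1\}$, each with value in $(0,z]$ | $128\log^2(16K)$ |
| Descending | $\sum_{t<T}\sum_{\delta\in\mathcal R_t}\delta\,\mathbf 1[0<\delta\le z]$ | $4$ |
| Threshold | $\sum_{t<T}\kappa_t\,\mathbf 1[\kappa_t\le z]$ | $2$ |

The reach limits the distance a code can travel while the slack is at most $z$.

**Lemma 3.** *Suppose a strict instance has $\epsilon<g\le z$ on $[u,v]\subset(0,P]$. If a PF-code has $\tau\le T$ on this instance, then $V_T(z)\ge v-u-2z$.*

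*Proof.* We may assume $v-u>2z$. Monotonicity gives $p(\tau)<u$. The Lipschitz condition gives
$$q-g(q)\ge v-z\quad\text{for all }q\ge v.\tag{4}$$

Let $t_1$ be the first time the price is at most $v$. Then $p(t_1)\ge v-z>u$, by Lemma 1-i) and (4) if $t_1>0$, and trivially otherwise. Let $t_2<\dots<t_n$ be the later times at which the price reaches a new strict minimum that is at least $u$. All these times precede $\tau$.

By Lemma 1-i), each drop $p(t_i)-p(t_{i+1})$ lies in $(0,z]$. Also $p(t_n)<u+z$, because the next minimum is below $u$. The drops therefore total at least $v-u-2z$. There are at most $T$ of them, which proves the claim for arbitrary codes.

For a scheduled code, the projection in (2) is inactive up to time $t_n$, since $u>0$. Thus the $i$th drop is the value of a move on $\{t_i,\dots,t_{i+1}-1\}$. For a descending code it equals the single step $\Delta(t_{i+1}-1)$. This proves the claim for these two classes.

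For a threshold code, we show by induction on $s$ that
$$\hat p(s)-c_s\ge v-z-V_{s+1}(z).$$
If $\hat p(s)\ge v$, this follows from (4) and $c_s\le g(\hat p(s))$. Otherwise $s\ge1$, and Lemma 1-ii) with the induction hypothesis gives $\hat p(s)=p(s)\ge v-z-V_s(z)$. Moreover $c_s\le g(p(s))\le z$, so $c_s\le\kappa_s\mathbf 1[\kappa_s\le z]$. This completes the induction. Applying Lemma 1-ii) once more gives $u>p(\tau)\ge v-z-V_T(z)$. $\square$

The reach cannot be large at many scales simultaneously.

**Lemma 4.** *Let $\mathcal Z=\{z^*,z^*/2,\dots,z^*/2^{K-1}\}$ with $z^*>0$. In each class,*
$$\sum_{z\in\mathcal Z}\frac{V_T(z)}z\le\Gamma T.\tag{5}$$

*Proof.* The claim is immediate for arbitrary codes. For descending and threshold codes, use $\sum_{z\in\mathcal Z,\,z\ge\delta}\delta/z\le2$.

For a scheduled code, fix an optimal family of moves for each $z\in\mathcal Z$. A move of value $\delta$ in that family contributes $\delta/z\le1$ to (5). Each family has at most $T/K$ moves longer than $K$ iterations. Such moves contribute at most $T$ in total.

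Group the other moves by length, with $r/2<|J|\le r$ and $r\in\{1,2,4,\dots\}$. A nonempty group has $r<2K$ and $r<2T$. Fix $r$, and cut $\{0,\dots,T-1\}$ into $\lceil T/r\rceil\le2T/r$ segments of length at most $r$.

Consider the moves of this group that start in one segment. Each family has at most two of them, because their starting times differ by more than $r/2$. All of them lie in a common window of $2r$ iterations. Their values are therefore subset sums of the same $4r$ numbers. By Lemma 2, these values meet at most $16r\log(8r)$ intervals $(y/2,y]$ with $y\in\{2^hz^*:h\in\mathbb Z\}$.

A value in $(y/2,y]$ can occur in the family for $z$ only if $z\ge y$. Hence the values in this interval contribute at most $2\sum_{z\in\mathcal Z,\,z\ge y}y/z\le4$. The segment thus contributes at most $64r\log(8r)$, and the group at most $128T\log(16K)$.

There are at most $\log(4K)$ groups. The total is at most
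$$T+128T\log(4K)\log(16K)\le128T\log^2(16K).\qquad\square$$

### B. Lower Bounds on the Smoothed Cost

The hard demands are staircases whose step height is unknown to the code.

**Example 1.** *For $1\le j\le K$, let $\ell=\sigma2^{-j}$ and divide $[0,P]$ into $2^j$ cells of length $A\ell$. Put $X_j=0$ on $[P,\infty)$. As the price falls through a cell, $X_j$ first rises linearly by $\epsilon$ over a plateau of length $(A-1)\ell$. It then rises linearly by $\ell-\epsilon$ over the remaining length $\ell$. Since $\ell>\epsilon$, the function $X_j$ is 1-Lipschitz and strictly decreasing on $[0,P]$, with $X_j(0)=\sigma$.*

**Theorem 2 (Lower Bound).** *Let $C$ be uniform on $[0,\sigma]$. For every PF-code in one of the four classes, some demand $X_j$ of Example 1 gives*
$$\mathbb E\tau\ge\frac{AK^2}{32\,\Gamma}.$$

*Proof.* For demand $X_j$, write $C=b\ell+\rho$, where $b$ is an integer and $\rho$ is uniform on $[0,\ell)$. On the plateau $[u,v]$ where $X_j$ rises from $b\ell$ to $b\ell+\epsilon$, the slack lies in $[\rho-\epsilon,\rho]$. Note that $u>0$.

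For $2\le i\le K+1$, put $z=\sigma2^{-i-j}$ and let $E_{ij}$ be the event $z/2<\rho\le z$. For fixed $j$ these events are disjoint, and $\Pr(E_{ij})=2^{-i-1}$.

Since $i+j\le\Lambda-3$ and $\sigma>2^{\Lambda-1}\epsilon$, we have $z>4\epsilon$. On $E_{ij}$, therefore, $\epsilon<g\le z$ on the plateau. Moreover,
$$v-u-2z=\big((A-1)2^i-2\big)z\ge A2^{i-2}z.\tag{6}$$

Fix $i$ and let $T=\lfloor A2^{i-3}K/\Gamma\rfloor$. As $j$ varies, $z$ runs through $K$ consecutive dyadic scales. By Lemma 4, at most $K/2$ of them satisfy $V_T(z)/z\ge A2^{i-2}$. For every other $j$, Lemma 3 and (6) give $\tau>T$ on $E_{ij}$. Since $\tau$ is an integer or infinite, $\tau\ge A2^{i-3}K/\Gamma$ there.

Write $\mathbb E_j$ for expectation under $X_j$. Summing over $i$ and averaging over $j$ gives
$$\frac1K\sum_{j=1}^K\mathbb E_j\tau\ \ge\ \sum_{i=2}^{K+1}\frac12\cdot2^{-i-1}\cdot\frac{A2^{i-3}K}{\Gamma}=\frac{AK^2}{32\,\Gamma}.\qquad\square$$

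Taking large steps first and smaller steps later, as suggested in [1], is far from these bounds. The next result also covers the time-invariant codes constructed there.

**Proposition 1.** *Every code (3) with nonincreasing $\gamma_t$ has smoothed cost at least $A\sqrt{\sigma/\epsilon}/64$.*

*Proof.* Let $n=\sigma/\epsilon$. Take $X(p)=[\sigma-p/2]^+$, which comes from quadratic utilities, and let $C$ be uniform on $[0,\sigma]$. Let $t_0\le\infty$ be the number of iterations with $\gamma_t>2\epsilon$.

A step of size $\gamma_t$ leaves slack at least $\gamma_t/2$. Hence $\tau\ge t_0$ whenever $C>\epsilon$. This proves the claim if $t_0\ge A\sqrt n$.

Otherwise, consider the event $\epsilon<C\le\sigma/(4\sqrt n)$, which has probability at least $1/(8\sqrt n)$. The first $t_0$ iterations lower the price by at most $t_0C\le P/4$. Since $g=C>\epsilon$ on $[P/2,P]$, at least $P/(8\epsilon)=An/8$ further iterations are needed. $\square$

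## IV. ORDER-OPTIMAL PRIMAL FEASIBLE CODES

This section gives three one-bit codes that match Theorem 2. Each begins with $\lceil A\rceil$ iterations of (3) with $\gamma_t=\kappa_t=\sigma$. Afterwards $g<\sigma$, since either some comparison failed or the price reached $0$.

Put $z_k=2^k\epsilon$, so that $z_\Lambda\ge\sigma$. A positive slack has *level* $k$ if $z_k\le g<z_{k+1}$. A decrease of the lowest price so far from $q$ to $q'$ is a *$c$-advance* if $q-q'\ge g(q)/c$. We measure the difficulty of an instance by
$$I=\int_0^P\frac{\mathbf 1[g(p)\ge\epsilon]}{g(p)}\,dp.$$

**Lemma 5.** *A run has at most $cI$ $c$-advances that end with slack above $\epsilon$. If $C$ has density at most $1/\sigma$, then $\mathbb EI\le A(1+\ln(\sigma/\epsilon))\le A\Lambda$.*

*Proof.* Such advances cover nonoverlapping intervals $[q',q]$. Each contributes at least $(q-q')/g(q)\ge1/c$ to $I$.

For fixed $p$, the variable $g(p)$ has density at most $1/\sigma$. The expected integrand is therefore at most $\sigma^{-1}\int_\epsilon^\sigma dz/z+\sigma^{-1}$. Integrate over $p$. $\square$

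### A. Coding Scheme 1: Cyclic Threshold Codes

After the initial phase, use (3) with $\gamma_t=\kappa_t$ running repeatedly through $z_{\Lambda-1},\dots,z_1,z_0$.

**Theorem 3.** *This descending threshold code is PF and satisfies $\tau\le\lceil A\rceil+\Lambda(2I+1)$. Its smoothed cost is $O(A\Lambda^2)$.*

*Proof.* Feasibility follows from (1). A cycle that ends with slack above $\epsilon$ contains a nonzero step, because its last threshold is $\epsilon$.

Let $z_k$ be the first nonzero step of that cycle. The slack before it is below $z_{k+1}$, since either $k=\Lambda-1$ or the preceding comparison failed. So this step is a 2-advance. By Lemma 5 there are at most $2I$ such cycles. $\square$

### B. Coding Scheme 2: Codes With Cancelling Steps

Let $m=\lfloor\frac12\log\Lambda\rfloor\ge2$, $\eta=2^{-m}$, and $R=m2^m\le\Lambda$. For $0\le s<2^m$ with binary expansion $s=\sum_is_i2^i$, define
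$$w_s=\prod_{i=0}^{m-1}\big(1+s_i\,\eta^{2^i}\big).\tag{7}$$
We have $1\le w_s<2$, because $\prod_i(1+\eta^{2^i})<1/(1-\eta)<2$.

Suppose $1\le a<2^m$ has exactly $j$ binary digits, of which $\zeta(a)$ are zero. For $0\le l\le\zeta(a)$, call $d=ma-l$ a *depth of order $j$*. Since $l<m$, different pairs $(a,l)$ give different depths. All depths lie in $\{1,\dots,R\}$.

**Lemma 6.** *i) Let $d$ be a depth of order $j$. For every aligned interval $J\subseteq\{0,\dots,2^m-1\}$ of length $2^j$, there are $e_s\in\{-1,0,1\}$ with*
$$2^{-d}\le\sum_{s\in J}e_sw_s<2^{1-d}.$$
*ii) The number of such pairs $(d,J)$ is $2^{m-3}m(m+3)$.*

*Proof.* i) Write $d=ma-l$. Choose a set $Z$ of $l$ positions $i<j$ with $a_i=0$. Put $e_s=\prod_{i<j}\phi_i(s_i)$, where
$$(\phi_i(0),\phi_i(1))=\begin{cases}(-1,1)&\text{if }a_i=1,\\(1,1)&\text{if }i\in Z,\\(1,0)&\text{otherwise.}\end{cases}$$
On $J$, the digits $s_i$ with $i\ge j$ are fixed and the others vary freely. The sum therefore factors as
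$$\sum_{s\in J}e_sw_s=\prod_{i:\,a_i=1}\eta^{2^i}\ \prod_{i\in Z}\big(2+\eta^{2^i}\big)\ \prod_{i\ge j}\big(1+s_i\eta^{2^i}\big).$$
This equals $\eta^a2^l=2^{-d}$ times a factor between $1$ and $\prod_i(1+\eta^{2^i})<2$.

ii) There are $2^{j-1}$ integers $a$ with exactly $j$ digits. The mean of $\zeta(a)+1$ over them is $(j+1)/2$. Each depth of order $j$ has $2^{m-j}$ intervals. The count is
$$\sum_{j=1}^m2^{j-1}\cdot\frac{j+1}2\cdot2^{m-j}=2^{m-3}m(m+3).\qquad\square$$

**The schedule.** After the initial phase, repeat a cycle of *blocks* $h=\Lambda+R,\dots,2,1$, in this order. Block $h$ has unit $y=z_{h-1}$ and consists of *slots* $s=0,\dots,2^m-1$. With $H=2^{m+1}$, slot $s$ consists of four iterations whose step sets are
$$\{0,-Hy\},\qquad\{0,-w_sy\},\qquad\{0,w_sy\},\qquad\{0,Hy\}.$$

**The supplier's rule.** In block $h$, the supplier selects the step $0$ except as follows.

(A) At the start of the block, if $g>\epsilon$, it records the level $k$ of the slack. It stays idle for the block if $g\le\epsilon$ or if $d=h-k$ is not a depth.

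(B) Otherwise, let $j$ be the order of $d$. The supplier treats the aligned intervals $J$ of $2^j$ slots in turn. At the start of each, it performs (C) if the current slack satisfies $g\ge z_k$ and $g>\epsilon$.

(C) It selects $-Hy$ in the first iteration of $J$ and $Hy$ in the last. In each slot $s\in J$ it also selects $e_sw_sy$, with $e_s$ from Lemma 6.

**Theorem 4.** *This scheduled code is PF, and on every instance*
$$\tau\le\lceil A\rceil+8\Lambda^{3/2}+\frac{256\,\Lambda}{m^2}\,I.$$
*Its smoothed cost is $O\big(A(\Lambda/\log\Lambda)^2\big)$.*

*Proof.* Consider one execution of (C), starting at price $q$. Its first step raises the price by $Hy$. Since $\sum_sw_s<H$, the price stays above $q$ until the last step. By Lemma 6, the net decrease lies in
$$[2^{-d}y,\,2^{1-d}y)=[z_{k-1},z_k).$$
As $g(q)\ge z_k$, (1) shows that the final price is feasible and that the projection is inactive. Thus the code is PF.

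The prices between executions are nonincreasing, so $g(q)<z_{k+1}$. Every execution is therefore a 4-advance.

Now take a cycle that ends with slack above $\epsilon$. Let $k_h$ be the level at the start of block $h$, and let $k_0$ be the level at the end of the cycle. Then $0\le k_{h-1}\le k_h\le\Lambda-1$. The integers $d_h=h-k_h$ thus satisfy
$$d_0\le0,\qquad d_{\Lambda+R}>R,\qquad d_h\le d_{h-1}+1.$$

Given a depth $d$, take the smallest $h$ with $d_h\ge d$. Then $h\ge1$, $d_h=d$, and $d_{h-1}=d-1$. It follows that $k_{h-1}=k_h$. So block $h$ uses depth $d$ and ends at the level at which it began. Every test in (B) therefore succeeds in this block.

This holds for every depth, and different depths use different blocks. By Lemma 6-ii), the cycle contains at least $2^{m-3}m^2$ executions. By Lemma 5, there are at most $4I/(2^{m-3}m^2)$ such cycles.

A cycle lasts $2^{m+2}(\Lambda+R)\le2^{m+3}\Lambda\le8\Lambda^{3/2}$ iterations. Adding the initial phase and one final cycle gives the bound on $\tau$. The smoothed cost follows from $\mathbb EI\le A\Lambda$ and $m\ge\frac13\log\Lambda$. $\square$

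The temporary prices may exceed $P$. The update (2), which is that of [1], allows this, and the users then consume their minimum amounts. The worst-case analysis in [1] discards price increases. Theorems 2 and 4 show that, for scheduled codes under the smoothed cost, doing so loses a factor of order $\log^2\Lambda$.

### C. Coding Scheme 3: Adaptive Steps

For comparison, let the supplier and users keep a counter $k$, set to $\Lambda-1$ after the initial phase. If $g\ge z_k$, the supplier sends 1 and the price falls by $z_k$. Otherwise it sends 0 and the counter decreases by one.

**Theorem 5.** *This one-bit code is PF and satisfies $\tau\le\lceil A\rceil+\Lambda+2I+1$. Its smoothed cost is $O(A\Lambda)$.*

*Proof.* Feasibility follows from (1). The inequality $g<z_{k+1}$ always holds. Hence every 1 produces a 2-advance, and $g<\epsilon$ after $\Lambda$ zeros. Apply Lemma 5. $\square$

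## V. NUMERICAL EXAMPLES

For $m=2$, the weights (7) are $(w_0,w_1,w_2,w_3)=(1,\frac54,\frac{17}{16},\frac{85}{64})$. The five pairs counted in Lemma 6 give the following sums.

| Depth | Signed sums |
|---|---|
| 2 | $w_1-w_0=\frac14$ and $w_3-w_2=\frac{17}{64}$ |
| 3 | $w_3+w_2-w_1-w_0=\frac9{64}$ |
| 4 | $w_2-w_0=\frac1{16}$ |
| 6 | $w_3-w_2-w_1+w_0=\frac1{64}$ |

To evaluate the bounds, take $PL=600$ in the original units, as in the micro grid of [1], with $\sigma=100$ and $\epsilon=10^{-4}$. Then $A=6$, $\Lambda=20$, and $\mathbb EI<89$. The worst-case guarantee of [1] is $6\cdot10^6$ bits. Scheme 1 needs fewer than $3600$ bits in expectation, and Scheme 3 fewer than $205$.

The constants in Theorem 4 are large, and its bound improves on Theorem 3 only asymptotically. The role of Scheme 2 is to show that Theorem 2 has the exact order for scheduled codes.

## APPENDIX

*Proof of Lemma 1.* i) Keep $C$ fixed, and replace $X(p)$ by $X(q)+q-p$ for $p<q$. This does not decrease $X$, and it gives another strict instance. The measurements through time $t$ are unchanged, so $p(t+1)$ is unchanged. Feasibility on the new instance requires $p(t+1)\ge q-g(q)$.

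ii) Define
$$f(p)=\max_{s\le t}\big(c_s-[\hat p(s)-p]^+\big).$$
This function is nondecreasing, 1-Lipschitz, and constant on $[P,\infty)$. It satisfies $f(p(s))\ge c_s$ for $s\le t$. Since $g(\hat p(s))\ge c_s$, monotonicity and the Lipschitz condition give $f\le g$.

For $0<\lambda<1$, put $\tilde g=(1-\lambda)f+\lambda g$. Then $\tilde g\le g$, $\tilde g(P)\ge0$, and $\tilde g$ is strictly increasing on $[0,P]$. Hence $(C-\tilde g,C)$ is a strict instance.

Because $c_s\le\tilde g(p(s))\le g(p(s))$, every comparison through time $t$ has the same outcome on both instances. So $p(t+1)$ is the same too. If the claim failed, then $f(p(t+1))<0$. For small $\lambda$ this gives $\tilde g(p(t+1))<0$, contradicting feasibility. ∎

*Proof of Lemma 2.* We use the counting argument familiar from coin weighing. Among the intervals that are met, keep the first, third, fifth, and so on, and choose one subset sum in each. This gives $s_1>\dots>s_r>0$ with $s_{i+1}<s_i/2$, where $r$ is at least half the number of intervals met.

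The $2^r$ subset sums of $s_1,\dots,s_r$ are distinct. Each is a combination of the original $n$ numbers with coefficients in $\{0,\dots,r\}$. Thus $2^r\le(r+1)^n$.

The function $x/\log(x+1)$ is strictly increasing for $x>0$. At $x=2n\log(2n)$ it is at least $n$, because $x+1\le4n^2$. Hence $r\le2n\log(2n)$. ∎

## REFERENCES

[1] S. Magnússon, C. Enyioha, N. Li, and C. Fischione, "Practical coding schemes for bandwidth limited one-way communication resource allocation," in *IEEE Conference on Decision and Control*, 2016.

[2] S. Magnússon, C. Enyioha, N. Li, C. Fischione, and V. Tarokh, "Communication complexity of dual decomposition methods for distributed resource allocation optimization," *IEEE Journal of Selected Topics in Signal Processing*, vol. 12, no. 4, 2018.

[3] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163.

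[4] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, no. 3, 2004.

[5] R. Beier and B. Vöcking, "Random knapsack in expected polynomial time," *Journal of Computer and System Sciences*, vol. 69, no. 3, 2004.

[6] I. Anagnostides and T. Sandholm, "Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," arXiv:2410.21636.

[7] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282.

[8] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters*, vol. 47, no. 4, 1993.

[9] T. Radzik, "Fractional combinatorial optimization," in *Handbook of Combinatorial Optimization*, Kluwer, 1998.

[10] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh, "An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems," arXiv:2004.08634.

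[11] J. Håstad, "On the size of weights for threshold gates," *SIAM Journal on Discrete Mathematics*, vol. 7, no. 3, 1994.

[12] B. Lindström, "On a combinatorial problem in number theory," *Canadian Mathematical Bulletin*, vol. 8, 1965.
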